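# Guaranteed Reachability Without Guaranteed Velocities: A Sharp Threshold on Nilmanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a control system on a Riemannian manifold is known only through its dynamics at one state and Lipschitz bounds, reachability is usually certified by integrating the velocities that all consistent systems share. We show that this method can certify a single point when the whole manifold is guaranteed. In every dimension $n\ge3$, we give a compact manifold fibered over a torus, and an observation of a driftless two-input system, that guarantee no nonzero velocity away from the initial state. For sufficiently short fibers, the observation nevertheless guarantees every state if the Lipschitz bound is below $\sqrt2$, and only the initial state if it is above $\sqrt2$. The same threshold separates an approximate ball from a point on every compact nilmanifold $M$ other than a torus, with $b_1(M)$ inputs. Conversely, suppose that the curvature is small, the observed drift is zero and the Lipschitz bound has some slack. Then a global guarantee requires at least $b_1(M)$ inputs and a manifold finitely covered by a nilmanifold. A three-dimensional example has a disconnected guaranteed reachable set.

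## I. Introduction

A system that has lost its model may still need to know which states it can reach. Given its dynamics at the current state and bounds on their rate of change, the best possible answer is the *guaranteed reachable set* (GRS): the states reachable by every system consistent with these data.

Ornik [1] and Shafa and Ornik [2] underapproximate the GRS in Euclidean space, and Shafa and Ornik [3] extend the method to complete Riemannian manifolds. They intersect the velocity sets of all consistent systems to form the *guaranteed velocity set* (GVS), and then integrate a subset of it. Later work builds controllers on this construction [4] and treats underactuated systems with a known cascade structure [5]. The method is known to be lossy, and [2] asks when it is exact.

This paper shows that on a manifold the loss can be total, for a topological reason. We work on compact nilmanifolds $M$ with short fibers over a unit torus, whose dimension is the first Betti number $b=b_1(M)$.

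- If $M$ is not a torus, one observation of a driftless system with $b$ orthonormal horizontal inputs guarantees no nonzero velocity at any other state (Theorem 1).
- If the Lipschitz bound $L$ is below $\sqrt2$, the long-horizon GRS of this observation is nonetheless nearly the ball of radius $1/L$, and it is all of $M$ if $L<2/\sqrt b$. If $L>\sqrt2$, it is one point (Theorem 3).
- Under small curvature, zero observed drift and a Lipschitz bound with slack, these are, up to finite covers, the only manifolds with a global guarantee. The number of inputs cannot be reduced (Theorem 4).

In $\mathbb R^n$, by contrast, the GRS of an underactuated driftless system lies in a proper affine subspace, because the constant system is consistent.

Our approach is to guarantee only the *projected* velocities on the torus. We then show that the twisting of the fibers forces every consistent system to move in all remaining directions (Theorem 2). No Lie bracket of the unknown vector fields is estimated.

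The closest earlier results concern circle fibers. Milnor [6] and Wood [7] showed that the Euler class obstructs flat connections on circle bundles. Rodriguez Hertz, Rodriguez Hertz and Ures [8] proved that conservative partially hyperbolic diffeomorphisms of three-dimensional nilmanifolds other than the torus are accessible. Hammerlindl and Potrie [9, Proposition 6.4] removed conservativity. Theorem 2 is a quantitative result of this kind for control systems, in every dimension and nilpotency step. We also borrow Gromov's almost flat metrics [10], Pansu's rescaling of nilpotent groups [11], and the familiar fixed point argument for the stability of reachability under perturbations (see [12]).

The paper is organized as follows. Section II states the problem. Section III compares guaranteed velocities with guaranteed projected velocities. Section IV gives the threshold and its converse, and Section V estimates reaching times in an example. Longer proofs are in the Appendix.

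**Notation:** $\|\cdot\|$: the Euclidean or operator norm; $|v|$: the Riemannian norm of a tangent vector; $d$: the Riemannian distance; $\nabla$: the Levi-Civita connection; $\mathbb B^k(0;r)$: the closed ball of radius $r$ in $\mathbb R^k$; $A^\dagger$: the pseudoinverse of $A$; $\mathbb T^b$: the flat torus $\mathbb R^b/\mathbb Z^b$; $|q|$: the distance from $q\in\mathbb T^b$ to $0$.

## II. Problem Statement

We study the system

$$\dot x=f(x)+G(x)u,\qquad x(0)=x_0,\qquad u(t)\in\mathcal U=\mathbb B^m(0;1).\tag{1}$$

**Assumption 1.** The state space is a known complete, connected Riemannian manifold $(M^n,h)$. The drift $f$ and the columns of $G$ are smooth vector fields.

**Assumption 2.** We know $f(x_0)$, $G(x_0)$ and constants $L_f,L_G$ such that $|\nabla_vf|\le L_f|v|$ and $\|\nabla_vG\|\le L_G|v|$ for all $v\in TM$. Here $G(x)$ is an operator from Euclidean $\mathbb R^m$ to $T_xM$.

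These are Lipschitz bounds under parallel transport, in infinitesimal form. If each column is instead bounded separately by $L_G$, our outer bounds on the GRS are unchanged, and our inner bounds hold with $\sqrt m\,L_G$ in place of $L_G$.

### A. Guaranteed Velocity Set and Guaranteed Reachable Set

Let $\mathcal D_{con}$ be the set of pairs $(f,G)$ consistent with both assumptions. For such a pair, put $\mathcal V_x=f(x)+G(x)\mathcal U$, and let $\mathcal R^{f,G}(T,x_0)$ be the set of states reached in time at most $T$. As in [3], the GVS and GRS are

$$\mathcal V^{\mathcal G}_x=\bigcap_{\mathcal D_{con}}\mathcal V_x,\qquad \mathcal R^{\mathcal G}(T,x_0)=\bigcap_{\mathcal D_{con}}\mathcal R^{f,G}(T,x_0).$$

The control that reaches a state of the GRS may depend on the system. The method of [1]–[3] certifies at most the states reached by

$$\dot x\in\mathcal V_x^{\mathcal G},\qquad x(0)=x_0.\tag{2}$$

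**Problem Statement 1.** Determine how much of the GRS inclusion (2) can miss, and when one observation can guarantee all of $M$.

### B. Preliminaries on Nilmanifolds

Let $N$ be a simply connected nilpotent Lie group with Lie algebra $\mathfrak n$, and let $\Gamma\subset N$ be a lattice. Put $M=\Gamma\backslash N$, and let $x_0$ be the class of the identity. Left-invariant vector fields descend to $M$ and identify every tangent space with $\mathfrak n$. Write $\mathfrak n^1=\mathfrak n$ and $\mathfrak n^{j+1}=[\mathfrak n^j,\mathfrak n]$.

We use the following standard facts [13, Chapter II], [14].

- The image of $\Gamma$ in $N/[N,N]$ is a lattice. We identify this pair with $\mathbb Z^b\subset\mathbb R^b$, and then $b=b_1(M)$.
- The induced map $\pi:M\to\mathbb T^b$ is a fiber bundle. Its fiber over $0$ is the compact connected set $F=x_0\exp\mathfrak n^2$.
- The differential of $\pi$ is a constant map $P:\mathfrak n\to\mathbb R^b$ with kernel $\mathfrak n^2$. If $M$ is not a torus, then $2\le b<n$.

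Choose $X_1,\dots,X_b\in\mathfrak n$ with $PX_i=e_i$ and $\exp X_i\in\Gamma$, and give them weight $1$. For each $j\ge2$, choose brackets

$$[\cdots[[X_{i_1},X_{i_2}],X_{i_3}],\dots,X_{i_j}],\qquad i_1,\dots,i_j\le b,\tag{3}$$

whose classes form a basis of $\mathfrak n^j/\mathfrak n^{j+1}$, and give them weight $j$. This yields a basis $X_1,\dots,X_n$ with weights $w_1\le\dots\le w_n$. We regard it as part of the data of $M$.

For $0<\varepsilon\le1$, let $h_\varepsilon$ be the metric in which the fields $E_i=\varepsilon^{1-w_i}X_i$ are orthonormal. Denote its norm by $|\cdot|_\varepsilon$. A nilmanifold always carries this metric below.

**Lemma 1.** *There is a constant $C_0>0$, depending only on $M$, such that:*

1. *$|\nabla_vX|_\varepsilon\le C_0\varepsilon|v|_\varepsilon|X|_\varepsilon$ for left-invariant $X$, and all sectional curvatures lie in $[-C_0\varepsilon^2,C_0\varepsilon^2]$;*
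2. *$|z|_\lambda\le(\lambda/\varepsilon)|z|_\varepsilon$ for $z\in\mathfrak n^2$ and $0<\lambda\le\varepsilon$;*
3. *$|\pi(x)|\le d(x_0,x)\le|\pi(x)|+C_0\varepsilon$.*

The set $M_r=\{x:|\pi(x)|\le r\}$ thus lies between the balls of radii $r$ and $r+C_0\varepsilon$ about $x_0$. It equals $M$ when $r\ge\sqrt b/2$.

Our main example is the observation

$$f(x_0)=0,\quad L_f=0,\quad L_G=L>0,\quad G(x_0)=G_\delta:=\begin{bmatrix}E_1&\cdots&E_b&\delta E_{b+1}&\cdots&\delta E_n\end{bmatrix},\tag{4}$$

where $0\le\delta<1$. For $\delta>0$ the system is fully actuated at $x_0$, so the additional structural assumption of [3] holds. For $\delta=0$ the last $n-b$ inputs can be deleted without changing any statement or proof. We also write $G_\delta$ for its left-invariant extension to $M$.

## III. Guaranteed Velocity Set

We first bound everything that can be obtained from (2). Throughout, we smooth Lipschitz cutoff functions by averaging over small balls. This changes their values arbitrarily little, and increases their supports and Lipschitz constants arbitrarily little [15].

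**Theorem 1.** *Let $M$ be a compact nilmanifold other than a torus, with observation (4) and $\varepsilon\le L/(4C_0)$. Then $\mathcal D_{con}$ is nonempty, and $\mathcal V^{\mathcal G}_x=\{0\}$ whenever $d(x_0,x)>2\delta/L$. Hence every solution of (2) stays within distance $2\delta/L$ of $x_0$.*

*Proof.* By Lemma 1, $G_\delta$ is consistent. Fix $x$ with $d(x_0,x)>2\delta/L$. Choose a smooth $\rho:M\to[0,1]$ with $\rho(x_0)=0$, $|d\rho|\le L/2$ and $\rho(x)>\delta$. For a linear map $A:\mathbb R^b\to\mathfrak n^2$ with $\|A\|\le\rho(x)-\delta$, put

$$B=\rho(x)^{-1}\begin{bmatrix}A&-\delta E_{b+1}&\cdots&-\delta E_n\end{bmatrix}.$$

Then $\|B\|\le1$. So $G=G_\delta+\rho B$ has Lipschitz constant at most $L/2+2C_0\varepsilon\le L$ and is consistent. The image of $G(x)$ is the graph of $A$. Since $\mathfrak n^2\neq0$, the only vector common to all these graphs is $0$. ∎

Much more survives if we project before intersecting.

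**Lemma 2.** *For any observation on a compact nilmanifold, suppose that $P\mathcal V_{x_0}\supseteq\mathbb B^b(0;s)$, and put $\nu=\max\{|v|_\varepsilon:v\in\mathcal V_{x_0}\}$. Then every consistent system satisfies $P\mathcal V_x\supseteq\mathbb B^b(0;\alpha(x))$ wherever*

$$\alpha(x):=s-(L_f+L_G+C_0\varepsilon\nu)\,d(x_0,x)\ge0.$$

For (4) we have $s=\nu=1$, regardless of $\delta$. It remains to turn motion on the torus into motion along the fibers.

## IV. Reachable Set

The following result concerns a single system. It allows drift and uses no bound on derivatives.

**Theorem 2.** *For each compact nilmanifold $M$ there is a constant $C_1$ with the following property. Let $r\ge1/\sqrt2$ and $0<c\le\bar v$. Suppose that a smooth system (1) satisfies*

$$P\mathcal V_x\supseteq\mathbb B^b(0;c)\quad\text{and}\quad\max_{v\in\mathcal V_x}|v|_\varepsilon\le\bar v\qquad\text{for all }x\in M_r.$$

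*Then $M_r\subseteq\mathcal R^{f,G}(T,x_0)$ for $T=C_1\bar v/(c^2\varepsilon)$.*

The number $1/\sqrt2$ is the radius at which a ball in $\mathbb T^b$ first contains the coordinate $2$-tori. The proof steers along long loops in these tori. Their nested commutators produce displacements along the fiber that outgrow any error a bounded velocity can accumulate.

**Corollary 1.** *In the setting of Lemma 2, let $r\ge1/\sqrt2$ and suppose that*

$$c:=s-(L_f+L_G+C_0\varepsilon\nu)(r+C_0\varepsilon)>0.$$

*Then $M_r\subseteq\mathcal R^{\mathcal G}(T,x_0)$ for $T=2C_1\nu/(c^2\varepsilon)$.*

*Proof.* On $M_r$, every consistent system has speed at most $\nu+(L_f+L_G)(r+C_0\varepsilon)\le\nu+s\le2\nu$. Apply Lemma 2 and Theorem 2. ∎

As $\varepsilon\to0$, neither the radius certified by this corollary nor its restriction $r\ge1/\sqrt2$ can be improved.

**Theorem 3.** *Let $M$ be a compact nilmanifold other than a torus, with observation (4).*

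*(a) Let $L<\sqrt2$ and $1/\sqrt2\le r<1/L<r'$. There are $\varepsilon_0,C>0$, independent of $\delta$, such that*

$$M_r\subseteq\mathcal R^{\mathcal G}(T,x_0)\subseteq M_{r'}\qquad\text{for }\varepsilon\le\varepsilon_0,\quad T\ge C/\varepsilon.$$

*If $L<2/\sqrt b$, we may take $r=\sqrt b/2$, and then $\mathcal R^{\mathcal G}(T,x_0)=M$.*

*(b) Let $L>\sqrt2$. There is $\varepsilon_0>0$, independent of $\delta$ and $T$, such that for $\varepsilon\le\varepsilon_0$ the set $\mathcal R^{\mathcal G}(T,x_0)$ lies within distance $C'\sqrt\delta$ of $x_0$. Here $C'$ depends only on $M,L,\varepsilon,T$. In particular, if $\delta=0$, then $\mathcal R^{\mathcal G}(T,x_0)=\{x_0\}$ for every $T$.*

**Remark 1.** For $n\ge3$, consider the Lie algebra whose only nonzero basis brackets are $[Y_1,Y_j]=Y_{j+1}$ for $2\le j<n$. Its structure constants are rational, so its group has a lattice [13]. Here $b=2$, and so $2/\sqrt b=\sqrt2$. With two inputs and small $\varepsilon$, the GRS is therefore eventually the whole $n$-manifold if $L<\sqrt2$, and always one point if $L>\sqrt2$. Inclusion (2) certifies only $x_0$ in both cases.

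**Remark 2.** The guarantee does not depend on a tight Lipschitz bound. The system $G_\delta$ has Lipschitz constant $O(\varepsilon)$, so $L$ may overestimate the true constant by an arbitrarily large factor.

We now return to arbitrary manifolds and prove a converse under small curvature.

**Theorem 4.** *For every $n$ and $\theta\in(0,1)$ there is $\kappa>0$ with the following property. On a complete connected manifold $(M^n,h)$, let $f(x_0)=0$, $G(x_0)\ne0$ and $L_G>0$. Suppose that:*

1. *all sectional curvatures are at most $\kappa L_G^2/\|G(x_0)\|^2$ in absolute value;*
2. *some smooth $G^*$ with $G^*(x_0)=G(x_0)$ has Lipschitz constant at most $\theta L_G$.*

*If $\bigcup_T\mathcal R^{\mathcal G}(T,x_0)=M$, then $M$ is compact, it is finitely covered by a nilmanifold, and*

$$\operatorname{rank}G(x_0)\ge b_1(M).$$

By Lemma 1, the examples of Theorem 3 satisfy both hypotheses for small $\varepsilon$. With $\delta=0$ and $L<2/\sqrt b$, they attain the rank bound.

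## V. Example

### A. A Circle Bundle over the Torus

Let $N=\mathbb R^2\times\mathbb R$ with product $(p,z)(p',z')=(p+p',\,z+z'+4p_1p_2')$, and let $\Gamma=\mathbb Z^3$. Take

$$X_1=\partial_{p_1},\qquad X_2=\partial_{p_2}+4p_1\partial_z,\qquad X_3=4\partial_z.$$

Then $[E_1,E_2]=\varepsilon E_3$, the fibers are circles of length $\varepsilon/4$, and Lemma 1 holds with $C_0=1$. Define

$$T_*(q)=\max_{p\in\mathbb T^2}\big(|p|+|q-p|\big),$$

the length of a trip from $0$ to $q$ through the least convenient waypoint. The next result determines the guaranteed reaching time of every state up to a factor $1+O(L)$, as $\varepsilon\to0$. The proof of (a) is a Milnor–Wood type count [6], [7].

**Theorem 5.** *On this manifold, take observation (4) with $\delta=0$.*

*(a) If $c:=1-(L+\varepsilon)(1/\sqrt2+\varepsilon)>0$, then every $y\in M$ belongs to $\mathcal R^{\mathcal G}(T_*(\pi(y))/c,\,x_0)$.*

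*(b) For all $L,\eta>0$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every $y\in\mathcal R^{\mathcal G}(T,x_0)\setminus\{x_0\}$ satisfies $T\ge T_*(\pi(y))-\eta$.*

We have $T_*\le\sqrt2$, and the waypoint $(\frac12,\frac12)$ gives $T_*(q)\ge\sqrt2-|q|$. Also $T_*(\frac12,\frac12)=1$: the two $\ell^1$ distances sum to $1$ for every waypoint, and the waypoint $(\frac12,0)$ attains this value.

Let $L=0.2$ and let $\varepsilon\le0.01$ be sufficiently small, so that $c>0.84$. At $T=1.7$, the GRS is all of $M$. At $T=1.2$, it contains the whole fiber farthest from $x_0$, but no point of $M_{0.2}$ other than $x_0$.

Thus distant states are guaranteed before nearby ones, and $\mathcal R^{\mathcal G}(1.2,x_0)$ is disconnected. The set of states that any control system reaches from $x_0$ within a given time is connected. Hence every proxy system whose reachable set underapproximates this GRS reaches only $x_0$, whether or not it is built from the GVS.

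## VI. Conclusion and Future Work

On nilmanifolds with short fibers, one observation can guarantee every state while guaranteeing no motion at any other state. For the observation (4), this effect has a Lipschitz threshold that is sharp as the fibers shrink. Under the hypotheses of Theorem 4, a global guarantee is possible only on finite quotients of nilmanifolds, and only with at least $b_1(M)$ inputs.

Two questions remain. The horizon in Theorem 3 grows like $1/\varepsilon$, while the one in Theorem 5 stays bounded, and we do not know whether it is bounded on every nilmanifold. Our proofs also establish only that a control exists for each consistent system. Finding such a control online is a separate problem.

## VII. Appendix

### A. Proofs of Supporting Lemmata

*Proof of Lemma 1.* Since $[\mathfrak n^i,\mathfrak n^j]\subseteq\mathfrak n^{i+j}$, we have

$$[X_i,X_j]=\sum_{w_k\ge w_i+w_j}c_{ij}^kX_k.\tag{5}$$

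The structure constants of the frame $(E_i)$ are therefore $\varepsilon^{1+w_k-w_i-w_j}c_{ij}^k=O(\varepsilon)$. By the Koszul formula, the connection coefficients are linear in these constants and the curvature is quadratic in them. This proves 1. Claim 2 follows from $|X_k|_\varepsilon=\varepsilon^{w_k-1}$, because $w_k\ge2$ for $k>b$.

The map $\pi$ is a Riemannian submersion, which gives the lower bound in 3. A horizontal path of length $|\pi(x)|$ joins $x$ to $F$. By 2, the intrinsic diameter of $F$ in $h_\varepsilon$ is at most $\varepsilon$ times that in $h_1$. This gives the upper bound. ∎

*Proof of Lemma 2.* For a unit vector $p\in\mathbb R^b$, the unit field $X=\sum p_iX_i$ satisfies $h_\varepsilon(X,v)=p^TPv$. Choose $u\in\mathcal U$ such that $W=f+Gu$ has $h_\varepsilon(X,W)\ge s$ at $x_0$. Let $\tau$ be parallel transport along a minimizing geodesic from $x_0$ to $x$, of length $d$. Then

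$$|W(x)-\tau W(x_0)|\le(L_f+L_G)d,\qquad|X(x)-\tau X(x_0)|\le C_0\varepsilon d,\qquad|\tau W(x_0)|\le\nu.$$

Since $\tau$ is an isometry, it follows that $p^TPW(x)\ge\alpha(x)$. So the support function of the compact convex set $P\mathcal V_x$ is at least $\alpha(x)$ in every unit direction. ∎

Theorem 4 needs one more lemma, which follows from a standard mollification.

**Lemma 3.** *Let $M^n$ be compact, with sectional curvatures in $[-\kappa,\kappa]$, where $\kappa>0$. Every smooth closed $1$-form $\omega$ is cohomologous to a smooth form $\hat\omega$ with $\|\nabla\hat\omega\|_\infty\le c_n\sqrt\kappa\,\|\omega\|_\infty$, where $c_n$ depends only on $n$.*

*Proof.* Rescale so that $\kappa=1$. Fix a smooth $\chi\ge0$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$. Let $\gamma_v(t)=\exp_x(tv)$ for $0\le t\le1$, and let $j_x$ be the Jacobian of $\exp_x$. Define $\hat\omega=\omega+dH$, where

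$$H(x)=\frac{\int_{T_xM}\chi(|v|^2)\big(\int_{\gamma_v}\omega\big)j_x(v)\,dv}{\int_{T_xM}\chi(|v|^2)j_x(v)\,dv}.$$

Fix $p\in M$. The map $\exp_p$ is nonsingular on the ball of radius $3$, so we can pull back the metric, $\omega$ and $H$ to that ball. There $\omega=dU$, with $U(0)=0$ and $|U|\le3\|\omega\|_\infty$.

For $x$ close to $0$, the exponential map of the pulled-back metric at $x$ embeds the closed unit ball. With $\varrho(x,y)=|\exp_x^{-1}y|^2$, a change of variables gives

$$(U+H)(x)=\frac{\int\chi(\varrho(x,y))U(y)\,d\mathrm{vol}(y)}{\int\chi(\varrho(x,y))\,d\mathrm{vol}(y)}.$$

At $x=0$ and for $|y|\le\frac12$, Jacobi field comparison bounds the gradient and Hessian of $\varrho(\cdot,y)$. It also bounds the volume density above and below. All these bounds depend only on $n$. Differentiating the quotient twice gives $\|\nabla\hat\omega(p)\|=\|\nabla^2(U+H)(0)\|\le c_n\|\omega\|_\infty$. ∎

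### B. Proof of Theorem 2

*Step 1: Lifting paths.* The map $PG(x)$ is onto for $x$ in a neighborhood of $M_r$. There we define the smooth feedback

$$u(x,v)=(PG(x))^\dagger\big(cv-Pf(x)\big).$$

It is the least-norm solution of $P(f+Gu)=cv$, so it lies in $\mathcal U$ when $x\in M_r$ and $\|v\|\le1$. If time is measured in units of $1/c$, the closed loop is

$$\dot x=X_v+Z(x,v),\qquad X_v=\sum_{i\le b}v_iX_i,\qquad Z\in\mathfrak n^2,\qquad|Z|_\varepsilon\le\bar v/c.\tag{6}$$

Since $M_r$ is compact, every polygonal path of speed at most $1$ in $\{|q|\le r\}$ lifts to a trajectory. We may prescribe either the initial or the final point of the lift.

Given $y\in M_r$, lift a shortest segment from $0$ to $\pi(y)$ so that it ends at $y$. The lift starts in $F$ and takes at most $\sqrt b/2$ units of time. It thus suffices to reach every point of $F$ in $O(\bar v/(c\varepsilon))$ units. If $b=n$, then $F=\{x_0\}$, so assume $b<n$.

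*Step 2: A family of loops.* A *word* is a finite list of vectors $v\in\mathbb B^b(0;1)$. Let $\bar W$ be the word $W$ reversed and negated, and put $[W,W']=WW'\bar W\bar W'$. If $X_k$ is the bracket (3), define

$$W_k(t)=[\cdots[[te_{i_1},e_{i_2}],e_{i_3}],\dots,e_{i_j}],\qquad|t|\le1.$$

For $\mathbf t\in[-1,1]^{n-b}$, put $W(\mathbf t)=W_{b+1}(t_{b+1})\cdots W_n(t_n)$. Its number of letters, $\ell$, depends only on $M$.

Apply each letter as a velocity in $\mathbb R^b$ for an *integer* time $R$. Starting from a point of $\mathbb Z^b$, the word $[te_{i_1},e_{i_2}]$ traces a closed rectangle on which at most two coordinates are not integers.

If a word $W$ traces a closed path with this property, so does $[W,e_i]$. Indeed, its path consists of two such loops, based at lattice points, and a lattice segment traversed in both directions.

Hence $W(\mathbf t)$ traces a closed path in $\mathbb R^b$ whose image in $\mathbb T^b$ lies in $\{|q|\le1/\sqrt2\}$. By Step 1, it defines a trajectory from $x_0$ of duration $\ell R$, which depends continuously on $\mathbf t$.

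*Step 3: Rescaling.* Lift this trajectory to $N$, starting at the identity, and write it as $\exp\xi$. Then $\dot\xi=J(\xi)(X_v+Z)$, where $J(\xi)=\mathrm{ad}_\xi/(1-e^{-\mathrm{ad}_\xi})$. By nilpotency, $J$ is a polynomial.

Put $\lambda=1/R$ and $D_\lambda X_k=\lambda^{w_k}X_k$. By (5), the bracket $[X,Y]_\lambda=D_\lambda[D_\lambda^{-1}X,D_\lambda^{-1}Y]$ has structure constants $\lambda^{w_k-w_i-w_j}c_{ij}^k$. These are polynomial in $\lambda$, and at $\lambda=0$ they define a graded nilpotent bracket. Let $J_\lambda$ be the version of $J$ built from $[\cdot,\cdot]_\lambda$.

The curve $\zeta(t)=D_\lambda\xi(Rt)$, for $0\le t\le\ell$, satisfies

$$\dot\zeta=J_\lambda(\zeta)\big(X_v+RD_\lambda Z\big),\qquad\zeta(0)=0,\tag{7}$$

with each letter now applied for unit time. Put $\eta=\bar v/(c\varepsilon R)$, and suppose that $\eta\le1$. Then $\lambda\le\varepsilon\eta\le\varepsilon$, and Lemma 1 gives

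$$|RD_\lambda Z|_1=|Z|_\lambda\le(\lambda/\varepsilon)|Z|_\varepsilon\le\eta.$$

Let $\Phi(\mathbf t)=\zeta(\ell)$, and let $\Phi_0(\mathbf t)$ be the endpoint of $\dot\zeta=J_0(\zeta)X_v$, $\zeta(0)=0$. Both lie in $\mathfrak n^2$, because the projected path is closed. The solutions of the latter equation stay in a compact set that depends only on $M$. Since $\lambda\le\eta$, Gronwall's inequality applied to (7) gives

$$\sup_{\mathbf t}|\Phi(\mathbf t)-\Phi_0(\mathbf t)|_1\le C_2\eta\qquad\text{for }\eta\le\eta_0,\tag{8}$$

where $C_2$ and $\eta_0\in(0,1]$ depend only on $M$.

*Step 4: The limit map.* The limit equation is left-invariant on the group with bracket $[\cdot,\cdot]_0$. So concatenating words multiplies their endpoints, and a commutator of words ends at the group commutator.

The expression (3) equals $X_k$ for every bracket $[\cdot,\cdot]_\lambda$ with $\lambda>0$, and hence also for $\lambda=0$. By the Baker–Campbell–Hausdorff formula, $W_k(t)$ therefore ends at

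$$\exp\big(tX_k+\text{terms of weight greater than }w_k\big).$$

Moreover, $W_k(0)$ ends at the identity. Thus $\Phi_0(0)=0$, and $d\Phi_0(0)$ is triangular with unit diagonal.

It follows that $\Phi_0$ has a continuous right inverse $\Psi$ on a ball $\mathcal B=\{z\in\mathfrak n^2:|z|_1\le2\rho\}$, where $\rho>0$ depends only on $M$.

*Step 5: Covering the fiber.* Decrease $\eta_0$ so that $C_2\eta_0\le\rho$, and so that every point of the compact fiber $F$ equals $x_0\exp z_*$ for some $z_*\in\mathfrak n^2$ with $|z_*|_1\le\rho/\eta_0^2$. Take $R=\lceil\bar v/(c\varepsilon\eta_0)\rceil$. Then $\lambda\le\eta\le\eta_0$, so $|D_\lambda z_*|_1\le\lambda^2|z_*|_1\le\rho$.

By (8), the continuous map

$$z\mapsto D_\lambda z_*+z-\Phi(\Psi(z))$$

sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $z$, at which $\Phi(\Psi(z))=D_\lambda z_*$. The word $W(\Psi(z))$ therefore steers the system to $x_0\exp z_*$. This takes $\ell R\le2\ell\bar v/(c\varepsilon\eta_0)$ units of time, as required. ∎

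### C. Proof of Theorem 3

For any $r'>1/L$, choose a smooth $\phi:\mathbb T^b\to[0,1]$ with $\phi(0)=1$, $\|d\phi\|\le L'<L$ and support in $\Omega=\{|q|<r'\}$. We regard functions on $\mathbb T^b$ as functions on $M$. By Lemma 1, $\phi G_\delta$ has Lipschitz constant at most $L'+C_0\varepsilon$.

(a) The inner bound is Corollary 1 with $s=\nu=1$, since $c\to1-Lr>0$ as $\varepsilon\to0$. For the outer bound, $\phi G_\delta$ is consistent for small $\varepsilon$, and its trajectories cannot leave the support of $\phi$.

(b) We construct two consistent systems whose trajectories stay near two sections of $\pi$ that meet only at $x_0$.

Choose $1/L<r'<1/\sqrt2$, and put $a=r'/\sqrt2<\frac12$. A point of $\Omega$ has at most one coordinate at distance $a$ or more from $\mathbb Z$. So $\Omega$ is covered by the open sets

$$U_i=\{q:\operatorname{dist}(q_j,\mathbb Z)<a\text{ for all }j\ne i\}.$$

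Choose a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi(t+1)=\psi(t)+1$ and $\psi=0$ on $[-a,a]$. On $U_i$, define

$$S(q)=\Gamma\exp\big(\psi(q_i)X_i\big)\exp\Big(\sum_{j\le b}\big(q_j-\psi(q_j)\big)X_j\Big).$$

This is well defined because $\exp X_i\in\Gamma$ and $t-\psi(t)$ is periodic. The definitions agree on overlaps, where the first exponential lies in $\Gamma$. So $S$ is a smooth section of $\pi$ over $\Omega$, with $S(0)=x_0$ and $\partial_iS(0)=X_i$.

Let $\chi\ge0$ be a smooth function on $\mathbb T^b$ that vanishes only at $0$, where its minimum is nondegenerate. Take $\chi$ so small that the $h_1$-distance from $x$ to $x\exp(tX_n)$ is at least $t/2$ for all $x\in M$ and $0\le t\le\max\chi$. Then $S'=S\exp(\chi X_n)$ is a second section with the same value and derivative at $0$. For some $c_\varepsilon>0$,

$$d\big(S(q),S'(q)\big)\ge c_\varepsilon|q|^2.\tag{9}$$

Under the identification of tangent spaces with $\mathfrak n$, write $\partial_iS(q)=X_i+a_i(q)$. Then $a_i(q)\in\mathfrak n^2$ and $a_i(0)=0$. Define

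$$G^S=\phi G_\delta+\begin{bmatrix}\phi a_1&\cdots&\phi a_b&0&\cdots&0\end{bmatrix}.$$

The maps $\phi a_i:\mathbb T^b\to\mathfrak n^2$ are smooth and do not depend on $\varepsilon$. By Lemma 1, the second term therefore has Lipschitz constant $O(\varepsilon)$. Hence $G^S$ is consistent for small $\varepsilon$, uniformly in $\delta$. The same holds for the system $G^{S'}$ built from $S'$.

Under $G^S$, the projected trajectory solves $\dot q=\phi(q)(u_1,\dots,u_b)$ for every $\delta$, and stays in the support of $\phi$. For $\delta=0$, the trajectory itself is $S(q(t))$, by uniqueness of solutions. For general $\delta$, Gronwall's inequality shows that it stays within $C_3\delta$ of $S(q(t))$ up to time $T$, where $C_3=C_3(M,L,\varepsilon,T)$. The same holds for $S'$.

A state $y\in\mathcal R^{\mathcal G}(T,x_0)$ is thus within $C_3\delta$ of both $S(q)$ and $S'(q)$, where $q=\pi(y)$. By (9), $|q|=O(\sqrt\delta)$. Since $S$ is Lipschitz on the support of $\phi$, we conclude that $d(x_0,y)=O(\sqrt\delta)$. ∎

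### D. Proof of Theorem 4

Rescale time and the metric so that $L_G=\|G(x_0)\|=1$. The curvatures then lie in $[-\kappa,\kappa]$. All systems below have $f=0$. Write $d=d(x_0,\cdot)$, so that $\|G^*\|\le1+\theta d$.

*The manifold.* Put $\rho=2/(1-\theta)$ and $\phi=\max\{0,1-d/\rho\}$. Almost everywhere on $\{d\le\rho\}$,

$$\|\nabla(\phi G^*)\|\le\theta\Big(1-\frac d\rho\Big)+\frac{1+\theta d}{\rho}=\frac{1+\theta}2<1.$$

The inequality is strict, so we can smooth $\phi$ and normalize it to equal $1$ at $x_0$ while keeping the Lipschitz constant below $1$. This gives a consistent system that vanishes where $d\ge D:=\rho+1$.

By hypothesis, this system reaches every state. So $d\le D$ on $M$. Hence $M$ is compact, its diameter is at most $2D$, and $\|G^*\|\le1+D$.

Gromov's theorem [10] provides $\epsilon_n>0$ such that a compact $n$-manifold whose sectional curvature $K$ satisfies $\max|K|\cdot\operatorname{diam}^2\le\epsilon_n$ is finitely covered by a nilmanifold. It applies once $4D^2\kappa\le\epsilon_n$.

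*The rank.* Suppose that $k=\operatorname{rank}G(x_0)<b_1(M)$. Give $H^1(M;\mathbb R)$ the norm $\|a\|=\inf_{\omega\in a}\|\omega\|_\infty$, and choose a subspace of dimension $k+1$. By Auerbach's lemma, this subspace has a basis of unit vectors $a_0,\dots,a_k$ such that $\max_i|t_i|\le\|\sum t_ia_i\|$ for all $t$.

Represent $a_i$ by a form $\omega_i$ with $\|\omega_i\|_\infty\le2$, and let $\hat\omega_i$ be given by Lemma 3. Some nontrivial combination $\omega=\sum t_i\hat\omega_i$ annihilates the image of $G(x_0)$. Normalize its class to have norm $1$. Then $|t_i|\le1$, and so

$$\max|\omega|\ge1,\qquad\|\nabla\omega\|_\infty\le\beta:=2(n+1)c_n\sqrt\kappa.$$

Choose $\kappa$ so small that $4\beta(1+D)\le1-\theta$. Then $|\omega|\ge1-2D\beta\ge\frac12$ everywhere. The unit normal to $\ker\omega$ has Lipschitz constant at most $2\beta$, so the orthogonal projection $\Pi$ onto $\ker\omega$ has Lipschitz constant at most $4\beta$.

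The system $\Pi G^*$ equals $G(x_0)$ at $x_0$, and its Lipschitz constant is at most $\theta+4\beta(1+D)\le1$. It is therefore consistent. On the universal cover, $\omega=dU$ for a submersion $U$, and the lifted trajectories of $\Pi G^*$ stay in one level set of $U$. The states they reach have measure zero, a contradiction. ∎

### E. Proof of Theorem 5

(a) Fix a consistent system. By Lemma 2, $P\mathcal V_x\supseteq\mathbb B^2(0;c)$ everywhere, so paths in $\mathbb T^2$ lift as in (6). Since $f=0$, the feedback is linear in $v$. Lifts therefore do not depend on the parametrization, and they vary continuously with the endpoints of a segment.

Represent $y$ by a point $\tilde y\in N$ over $q\in[0,1]^2$, and put $Q=[-\frac12,\frac12]^2$. We define two continuous functions:

- For $p\in Q$, lift the segment from $0$ to $p$ so that it starts at the identity. Let $z_0(p)$ be its final height.
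- For $p\in q+Q$, lift the segment from $p$ to $q$ so that it ends at $\tilde y$. Let $z_1(p)$ be its initial height.

For $j\in\{0,1\}^2$, define on the rectangle $Q_j=Q\cap(q+Q-j)$ the function

$$\Delta_j(p)=z_1(p+j)-z_0(p)-4j_1p_2.$$

If $\Delta_j(p)\in\mathbb Z$, then $(p,z_0(p))$ and $(p+j,z_1(p+j))$ represent the same point of $M$. The two lifts then join to reach $y$ in time $(|p|+|q-p|)/c\le T_*(q)/c$.

Suppose instead that no $\Delta_j$ takes an integer value. Then any two values of a given $\Delta_j$ differ by less than $1$. Put $\mu=q-(\frac12,\frac12)$ and

$$A_1=(\tfrac12,\mu_2),\quad A_2=(\mu_1,\tfrac12),\quad A_3=(-\tfrac12,\mu_2),\quad A_4=(\mu_1,-\tfrac12).$$

The sum of increments

$$\Delta_{00}\big|_{A_1}^{A_2}+\Delta_{10}\big|_{A_2}^{A_3}+\Delta_{11}\big|_{A_3}^{A_4}+\Delta_{01}\big|_{A_4}^{A_1}$$

is then less than $4$. However, its $z_0$ terms cancel. Its $z_1$ terms cancel too, because $A_3+e_1=A_1$ and $A_4+e_2=A_2$. What remains is $-4[(\mu_2-\frac12)+(-\frac12-\mu_2)]=4$, a contradiction.

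(b) Put $\eta'=\eta/4$, and fix a finite $\eta'$-dense subset of $\mathbb T^2$. Let $p$ be a point of this set with $|p|>\eta'$.

The punctured torus $\mathbb T^2\setminus\{p\}$ is homotopy equivalent to a graph, so the circle bundle has a smooth section over it. Multiplying by $\exp(\chi X_3)$ for suitable functions $\chi$, we obtain two sections $S,S'$ that pass through $x_0$, are tangent there to $X_1$ and $X_2$, and meet nowhere else.

Write $\partial_iS=X_i+a_i$. Let $\phi$ be a smooth function that vanishes near $p$ and equals $1$ outside the $\eta'$-ball about $p$. As in the proof of Theorem 3, the system with columns $X_i+\phi a_i$ has Lipschitz constant $O(\varepsilon)$. Its projected speed is at most $1$, and its trajectories stay on $S$ until their projections come within $\eta'$ of $p$. Build a second system from $S'$ in the same way. For small $\varepsilon$, all of these finitely many systems are consistent.

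Now let $y\in\mathcal R^{\mathcal G}(T,x_0)\setminus\{x_0\}$ and $q=\pi(y)$. The state $y$ is not on both sections, so one of the two systems must pass within $\eta'$ of $p$ to reach it. Therefore

$$T\ge|p|+|q-p|-2\eta'.$$

This inequality also holds when $|p|\le\eta'$, because $T\ge|q|$. Maximizing over the finite set gives $T\ge T_*(q)-4\eta'=T_*(q)-\eta$. ∎
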